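# QUANTIZATION CERTIFICATES WITHOUT STEPWISE LIPSCHITZ CONSTANTS: A WORST-CASE $N^{3/4}$ LAW FOR MONOTONE DENOISERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Existing certificates for temporally quantized diffusion samplers multiply one Lipschitz constant per step, and credit zero-mean rounding errors with $\sqrt N$ growth over $N$ steps. We determine how much of this cancellation survives when the stepwise constants are removed. For DDIM with a monotone denoiser, such as an exact posterior mean, the quantized output is the full-precision output of another seed. Under bounded bias and conditionally sub-Gaussian rounding, we bound the distance between the two seeds with high probability. The bound involves no Lipschitz constant, dimension or property of the data. Its main term is an explicit function of the schedule and grows as $N^{3/4}$ at constant precision. This term is optimal up to a constant factor: for every noise grid and every schedule of dithered rounding, an exact denoiser attains it in sufficiently high dimension. The exponent $3/4$ is also optimal for the terminal error, measured against the Lipschitz constant of the whole sampler. The examples use adversarial data with very large support. For bounded data and isotropic errors, square-root growth holds up to a logarithmic factor.

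## 1 INTRODUCTION

A diffusion sampler turns a Gaussian seed into a sample through $N$ calls to a denoiser. Temporal quantization makes these calls cheaper by choosing a precision and a rounding rule for each step. To choose well, one must know how the local errors combine.

The TQDiff paper (Anonymous, 2027) answers this with a certificate. Its Theorem 4.2 bounds the terminal error, with probability $1-\delta$, by
$$D_N+\sqrt{T_N}+\sqrt{2V_N\log(1/\delta)}.\tag{1}$$
The three terms collect the biases, the total variances and the largest directional variances. The error of step $k$ is weighted by $\prod_{i>k}\rho_i$, where $\rho_i$ is a Lipschitz constant of step $i$. The square root in the second term is what makes stochastic rounding attractive to a planner.

The products are the natural target for improvement. They charge each step for its least stable point and direction, even if no trajectory meets them all. One would prefer to pay once, for the sensitivity $L$ of the complete map from seed to sample. Linearization suggests that $N$ centered errors of size $\tau$ should then cost at most $L\tau\sqrt N$. We therefore ask: *what is the best certificate that uses no stepwise Lipschitz constant, and does it keep the square root?*

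We study this question for DDIM with monotone denoisers. We measure the error at the seed, by asking how far the seed must move for the full-precision sampler to reproduce the quantized output. Our contributions are the following.

- **A certificate without Lipschitz constants.** Under the residual model of TQDiff with deterministic parameters, the seed error obeys (1) with every $\rho_k$ set to one and the middle term replaced by $4\Gamma$. Here $\Gamma$ is an explicit function of the schedule, of order $\tau N^{3/4}$ at constant precision. Multiplying by $L$ bounds the terminal error (Theorem 4.2).
- **Matching lower bounds.** For every grid and every schedule of independent uniform errors, some finitely supported data law in high dimension has seed error at least $c\Gamma$ with high probability (Theorem 4.3). At constant precision the terminal error can reach $cL\tau N^{3/4}$ (Theorem 4.4). So the bound suggested by linearization is false, even for exact denoisers.
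- **A regime where the square root survives.** For bounded denoisers and isotropic errors, only a logarithmic factor is lost (Proposition 4.5).

## 2 Related Works

### 2.1 Error Propagation in Diffusion Samplers

The certificate (1) builds on deviation bounds for Lipschitz stochastic systems (Liu et al., 2024; Jafarpour et al., 2025). Bounds of that kind are shown to be tight through linear examples. S. Liu et al. (2026) and Lewandowski et al. (2026) propagate quantization errors through a linearized denoiser. Linear models cannot exhibit our effect, because a linear response to martingale errors always has square-root growth.

Closest in aim, Brosse & Dalalyan (2026) replace worst-case Lipschitz constants by the amplification realized on the transported laws. Their bound is a posteriori, compares distributions, and keeps one factor per step. We know of no earlier sharp bound on how centered errors accumulate once these factors are removed.

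### 2.2 Backward Error and Products of Projections

Measuring error at the input is classical backward error analysis. Connolly et al. (2021) prove square-root backward error bounds for stochastic rounding in linear algebra. Hong et al. (2024) invert DDIM exactly by implicit steps.

Our proofs borrow three known ideas. The upper bound uses variational concentration with Gaussian perturbations (Catoni & Giulini, 2017). The lower bound uses the fact that many slightly rotated projections turn a vector while barely shortening it (see Kopecká & Paszkiewicz, 2017). Proposition 4.5 is in the spirit of martingale proofs of Carne's bound (Peyre, 2008).

## 3 Problem Formulation and Preliminaries

### 3.1 Problem Formulation

Fix a grid $\infty>\sigma_0>\dots>\sigma_N>0$, and put $s_k=1/\sigma_k$ and $h_k=s_{k+1}-s_k$. With the noisy sample divided by its noise level, DDIM (Song et al., 2021) reads
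$$z_{k+1}=F_k(z_k),\qquad F_k(z)=z+h_km_k(z),\qquad z_0\sim\mathcal N(0,I_d),$$
where $m_k$ predicts the clean sample. The *exact denoiser* of a compactly supported law $\mu$ is
$$m_k(z)=\frac{\int x\,e^{s_k\langle z,x\rangle-s_k^2\|x\|^2/2}\,\mu(dx)}{\int e^{s_k\langle z,x\rangle-s_k^2\|x\|^2/2}\,\mu(dx)}.\tag{2}$$

**Assumption 3.1 (Monotone Denoiser).** *Each $m_k$ is continuous, and $\langle m_k(z)-m_k(z'),z-z'\rangle\ge0$ for all $z,z'$.*

Exact denoisers satisfy this, since the Jacobian of (2) is $s_k$ times a covariance matrix. Learned or guided denoisers need not.

The quantized sampler adds a bias $b_k$ and a centered error $\xi_k$:
$$Z_{k+1}=F_k(Z_k)+b_k+\xi_k,\qquad Z_0=z_0.$$
Write $\Phi=F_{N-1}\circ\dots\circ F_0$. The *terminal error* is $E_N=Z_N-\Phi(z_0)$.

### 3.2 Mathematical Preliminaries: Seed Error

Minty's theorem (1962) states that $\mathrm{id}+m$ is a bijection of $\mathbb R^d$ whenever $m$ is continuous and monotone. Assumption 3.1 also gives
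$$\langle F_k(z)-F_k(z'),z-z'\rangle\ge\|z-z'\|^2,\tag{3}$$
so each $F_k^{-1}$ exists and is 1-Lipschitz. Define the *seed error*
$$\Delta=\Phi^{-1}(Z_N)-z_0,\qquad\text{so that}\qquad E_N=\Phi(z_0+\Delta)-\Phi(z_0).\tag{4}$$
The triangle inequality gives $\|\Delta\|\le\sum_k\|b_k+\xi_k\|$. One cannot obtain cancellation by applying (1) to the inverse maps. They act backward in time, so the way an error is transported depends on the errors made after it.

## 4 Method

### 4.1 High-probability Bound on Seed Error

We use the residual model of TQDiff, with deterministic $\beta_k,\tau_k,\ell_k$. The process $(Z_k)$ is adapted to a filtration $(\mathcal F_k)$.

**Assumption 4.1 (Residuals).** *The bias $b_k$ is $\mathcal F_k$-measurable and $\|b_k\|\le\beta_k$. There is an $\mathcal F_k$-measurable $\Sigma_k\succeq0$ such that, for all $u$,*
$$\mathbb E[e^{\langle u,\xi_k\rangle}\mid\mathcal F_k]\le e^{u^\top\Sigma_ku/2},\qquad\operatorname{tr}\Sigma_k\le\tau_k^2,\qquad\lambda_{\max}(\Sigma_k)\le\ell_k.$$

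Put $D=\sum_k\beta_k$, $T=\sum_k\tau_k^2$, $V=\sum_k\ell_k$ and $T(I)=\sum_{k\in I}\tau_k^2$. Call a family of disjoint intervals $I_j\subseteq\{0,\dots,N-1\}$ *admissible* if $\sum_j1/|I_j|\le1$, and define
$$\Gamma=\max_{\text{admissible }(I_j)}\ \sum_j\sqrt{T(I_j)}.\tag{5}$$
By Cauchy–Schwarz, an admissible family has at most $\sqrt N$ members. Hence $\sqrt T\le\Gamma\le N^{1/4}\sqrt T$. If $\tau_k\equiv\tau$, then
$$\lfloor\sqrt N\rfloor^{3/2}\tau\le\Gamma\le N^{3/4}\tau.\tag{6}$$

**Theorem 4.2 (Certificate without Stepwise Constants).** *Under Assumptions 3.1 and 4.1, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|\Delta\|\le r:=D+4\Gamma+\sqrt{2V\log(1/\delta)}.$$
*On this event, $\|E_N\|\le Lr$ whenever $\Phi$ is $L$-Lipschitz on $B(z_0,r)$.*

*Sketch of Proof.* Appendix B gives the full proof, in three steps.

- The seed error is the correlation of the residuals with a path of vectors. This path may depend on the future, but its squared increments sum to at most one.
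- A partition adapted to the schedule places all such paths in one ellipsoid.
- A Gaussian mixture of exponential supermartingales bounds all the correlations at once.

The first and last terms cannot be dropped. For a point mass, $\Delta=\sum_k(b_k+\xi_k)$, and aligned biases and Gaussian errors produce them. The terminal bound $Lr$ complements (1), which needs every $\rho_k$ but can give less weight to late errors.

### 4.2 Matching Lower Bounds

We use a simple error model. Given levels $t_0,\dots,t_{N-1}\ge0$, not all zero, *dithered rounding* means $b_k=0$ and $\xi_k=t_k\zeta_k$. All coordinates of all $\zeta_k$ are uniform on $[-\sqrt3,\sqrt3]$, independent of each other and of the seed.

This is exactly the error of rounding the denoiser's output with subtractive dither and no clipping (Schuchman, 1964). Assumption 4.1 holds with $\tau_k=t_k\sqrt d$ and $\ell_k=t_k^2$. Below, $c>0$ is an absolute constant.

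**Theorem 4.3 (Optimality for Every Schedule).** *Fix any grid, any levels $(t_k)$ and any $\eta>0$. For all sufficiently large $d$, there is a finitely supported law on $\mathbb R^d$ whose exact denoiser, under dithered rounding, gives*
$$\mathbb P(\|\Delta\|\ge c\,\Gamma)\ge1-\eta.$$

**Theorem 4.4 (Optimality for the Terminal Error).** *Fix any grid with $N\ge3$, a constant level $t_k\equiv t>0$ and $\eta>0$, and put $\tau=t\sqrt d$. For all sufficiently large $d$ and every radius $R_0$, there are a finitely supported law on $\mathbb R^d$ and a number $L$ with the following property. With the exact denoiser, $\Phi$ is $L$-Lipschitz on $B(0,R_0)$, and dithered rounding gives*
$$\mathbb P(\|E_N\|\ge cL\tau N^{3/4})\ge1-\eta.$$

*Sketch of Proof.* Appendices C and D give the full proofs.

- A step with widely separated atoms acts as a translation going forward, and as a projection onto a polyhedron going backward.
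- We choose the polyhedra so that the backward error turns toward the noise accumulated in each interval $I$. It gains about $\sqrt{T(I)}$ in length and loses a fraction of about $1/|I|$ in turning. This is the tradeoff in (5).
- One extra coordinate serves as a clock, so that a single data law produces all the required steps.
- For Theorem 4.4, the second half of the sampler undoes the first half up to a dilation.

These are worst-case examples. The supports are very large, the sampler follows atoms of tiny mass, and its output law is not close to the data law. The constant $c$ is small, so the separation from $\sqrt N$ is asymptotic.

### 4.3 When the Square Root Survives

**Proposition 4.5.** *Suppose Assumptions 3.1 and 4.1 hold, $V>0$, and $\|m_k\|\le R$ everywhere. Put $H=R/\sigma_N+D+\sqrt{2T/\delta}$. With probability at least $1-\delta$,*
$$\|\Delta\|\le D+2\sqrt{dV}+\sqrt{2V\left(d\log\left(1+\frac{2H}{\sqrt{dV}}\right)+\log\frac2\delta\right)}.$$

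The proof is in Appendix E. For isotropic errors $dV=T$, so the stochastic part is $\sqrt T$ up to a logarithmic factor. The large support in Theorem 4.3 is therefore unavoidable when $\Gamma\gg\sqrt T$.

Bounded coordinates alone do not help. Replace each coordinate of that example by $q$ copies divided by $\sqrt q$. For large $q$, this isometry places the data in $[-1,1]^{qd}$. The sampler is the identity on the orthogonal complement, so the embedded errors have the same $\tau_k$, $\ell_k$ and $\|\Delta\|$.

## 5 Consequences for Temporal Schedules

We report no experiments, and instead evaluate $\Gamma$ on a basic planning problem. Suppose $n$ steps are quantized with $\tau_k=\tau$ and the others are exact. Every placement has $\sqrt T=\tau\sqrt n$, but $\Gamma$ depends on the placement.

| Placement of the quantized steps | $\Gamma$ |
|---|---|
| Any | at least $\tau\lfloor\sqrt n\rfloor^{3/2}$ |
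| One contiguous block | at most $\tau\sqrt{n(\sqrt n+2)}$ |
| One in each of $n$ disjoint blocks of length $n$ | exactly $\tau n$ |

For the first row, form $\lfloor\sqrt n\rfloor$ consecutive groups of $\lfloor\sqrt n\rfloor$ quantized steps. For the second, an admissible family has at most $\sqrt n$ intervals inside the block, and at most two more that meet it. For the third, the blocks are admissible and $\Gamma\le\sum_k\tau_k$.

By Theorems 4.2 and 4.3, a contiguous block minimizes the worst-case seed error of dithered rounding in high dimension, up to a constant factor. Wide spacing can remove the cancellation entirely. TQDiff limits precision switches to avoid reloading models, and for this criterion the limit costs only a constant.

## 6 Conclusion

For DDIM with monotone denoisers, a quantization certificate needs no stepwise Lipschitz constants. The price is that $\sqrt T$ becomes $\Gamma$, which is of order $\tau N^{3/4}$ at constant precision. Exact denoisers show that this price is necessary in the worst case. The constant $L$ in Theorem 4.4 is very large, and the dimension-free rate for bounded $L$ remains open.

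## A Notations

$B(z,r)$ is the closed Euclidean ball. $\Pi_C$ is the nearest-point projection onto a closed convex set $C$, and it is 1-Lipschitz. The symbol $O_P$ means bounded in probability as $d\to\infty$, with $N$ and $(t_k)$ fixed. Convergence in $C^1_{\rm loc}$ means uniform convergence of maps and their Jacobians on bounded sets.

## B Proof of Theorem 4.2

The radius $r$ is continuous in the parameters, so we may assume that all $\tau_k$ and $\ell_k$ are positive.

**Step 1: a slowly varying path.** Let $Y_N=Z_N$, $Y_k=F_k^{-1}(Y_{k+1})$ and $\Delta_k=Y_k-Z_k$. Then $\Delta_N=0$ and $\Delta_0=\Delta$. Put
$$a_k=F_k(Y_k)-F_k(Z_k)=\Delta_{k+1}+b_k+\xi_k.$$
By (3), $\langle a_k,\Delta_k\rangle\ge\|\Delta_k\|^2$. Define $P_k=\Delta_k\Delta_k^\top/\langle a_k,\Delta_k\rangle$, with $P_k=0$ if $\Delta_k=0$. Then $0\preceq P_k\preceq I$ and $P_ka_k=\Delta_k$.

Choose a unit vector $v_{-1}$ with $\langle v_{-1},\Delta\rangle=\|\Delta\|$, and set $v_k=P_kv_{k-1}$. Since $\langle v_{k-1},\Delta_k\rangle=\langle v_k,a_k\rangle$, telescoping gives
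$$\|\Delta\|=\sum_k\langle v_k,b_k+\xi_k\rangle\le D+\sum_k\langle v_k,\xi_k\rangle.\tag{7}$$
From $(I-P_k)^2\preceq I-P_k^2$ we get $\|v_k-v_{k-1}\|^2\le\|v_{k-1}\|^2-\|v_k\|^2$. Therefore
$$\|v_k\|\le1,\qquad\sum_k\|v_k-v_{k-1}\|^2\le1.\tag{8}$$

**Step 2: a partition.** Scan the steps in order, closing the current interval $I$ as soon as $|I|\sqrt{T(I)}\ge2\Gamma$. The last interval may remain unclosed. Every interval has $\sqrt{T(I)}\le\Gamma$, and every closed one has $1/|I|\le\sqrt{T(I)}/(2\Gamma)$.

Suppose the values $\sqrt{T(I)}$ of the closed intervals summed to more than $\Gamma$. Some initial subfamily would then have its sum in $(\Gamma,2\Gamma]$. That subfamily would be admissible, contradicting (5). Adding the last interval, we obtain $\sum_I\sqrt{T(I)}\le2\Gamma$.

Let $e(I)$ be the last index of $I$, and let $I^-=I\setminus\{e(I)\}$. By construction $|I^-|\sqrt{T(I^-)}<2\Gamma$, so
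$$\sum_{k\in I}(e(I)-k)\tau_k^2\le|I^-|\,T(I^-)\le2\Gamma\sqrt{T(I)}.\tag{9}$$
Define a positive definite quadratic form on paths by
$$Q(v)=\sum_I\Big(\sqrt{T(I)}\,\|v_{e(I)}\|^2+2\Gamma\sum_{k\in I^-}\|v_{k+1}-v_k\|^2\Big).$$
Every path satisfying (8) has $Q(v)\le4\Gamma$.

**Step 3: concentration.** Fix $\lambda>0$. Let $g$ be an independent Gaussian path with density proportional to $e^{-\lambda Q(g)/2}$. For $k\in I$, the covariance of $g_k$ is $(\omega_k/\lambda)I_d$, where
$$\omega_k=T(I)^{-1/2}+\frac{e(I)-k}{2\Gamma}.$$
By (9), $\sum_k\omega_k\tau_k^2\le2\sum_I\sqrt{T(I)}\le4\Gamma$. Set
$$f(g)=\lambda\sum_k\langle g_k,\xi_k\rangle-\frac{\lambda^2}2\sum_kg_k^\top\Sigma_kg_k.$$
Assumption 4.1 gives $\mathbb Ee^{f(g)}\le1$ for each fixed $g$. By Fubini's theorem and Markov's inequality, $\mathbb E_ge^{f(g)}\le1/\delta$ with probability at least $1-\delta$.

On this event, shifting the Gaussian and applying Jensen's inequality gives, for all paths $v$ at once,
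$$\mathbb E_gf(v+g)\le\lambda Q(v)/2+\log(1/\delta).$$
If $v$ satisfies (8), the left side is at least $\lambda\sum_k\langle v_k,\xi_k\rangle-\lambda^2V/2-2\lambda\Gamma$. Hence
$$\sum_k\langle v_k,\xi_k\rangle\le4\Gamma+\frac{\lambda V}2+\frac{\log(1/\delta)}\lambda.$$
Take $\lambda=\sqrt{2\log(1/\delta)/V}$ and use (7). The bound on $E_N$ follows from (4). ∎

## C Proof of Theorem 4.3

Sections C.1 and C.2 work in $\mathbb R^{d-1}$, with the first $d-1$ coordinates of the seed and the errors. Section C.3 adds the last coordinate. Note that $\Gamma/\sqrt d$ and every $T(I)/d$ are independent of $d$.

### C.1 Projections onto Cells that Contain a Random Walk

Let $S_k=z_0+\sum_{i<k}\xi_i$. A *diagram* is a finite family of affine functions with distinct slopes. The *cell* of one of them is the polyhedron on which it is largest. The trivial diagram has a single function.

A *strategy* chooses a diagram at each step $k$, depending on the labels of the cells visited earlier. The visited cell $C_k$ is the one containing $S_k$. Since $S_k$ has a density, it is almost surely interior to $C_k$. Define
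$$y_N=S_N,\qquad y_k=\Pi_{C_k}(y_{k+1}).$$

**Lemma C.1.** *There is an absolute $c_0>0$ and, for each $d$, a strategy such that $\mathbb P(\|y_0-S_0\|\ge c_0\Gamma)\to1$ as $d\to\infty$.*

*Proof.* If $\Gamma\le20\sqrt T$, use trivial diagrams, for which $\|y_0-S_0\|=\sqrt T+O_P(1)$. Assume from now on that $\Gamma>20\sqrt T$.

**Step 1: rounds.** Take a family attaining (5). Fewer than 64 of its intervals have length below 64, and they contribute at most $8\sqrt T$. Let $I_1,\dots,I_J$ be the others, in order. Their contribution $\Gamma'$ is at least $\Gamma-8\sqrt T$.

Split $I_j$ into 16 intervals of length at least $\lfloor|I_j|/16\rfloor$. Let $O_j=\{k_j,\dots,k_j+n_j\}$ be one of least variance. Then $T(O_j)\le T(I_j)/16$ and $n_j\ge\max(3,|I_j|/32)$.

Put $k_0=0$ and $k_{J+1}=N$. Round $j$ is the interval $[k_j,k_{j+1})$. Set
$$A_j=\sqrt{T([k_j,k_{j+1}))},\qquad w_j=\sqrt{T(O_j)}\le A_j.$$
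Rounds $j-1$ and $j$ cover $I_j$, so $\Gamma'\le\sqrt T+2\sum_{j\ge1}A_j$. Also $\sum_jw_j\le\Gamma'/4$. Thus
$$\sum_{j\ge1}(A_j-w_j)\ge\frac{\Gamma'}4-\frac{\sqrt T}2\ge\frac\Gamma8.\tag{10}$$
Absorb any round $j\ge1$ with $A_j=0$ into its predecessor and renumber. This preserves (10), and each remaining $A_j$ is a positive multiple of $\sqrt d$.

Let $\kappa_j=\cos^{n_j}(\pi/(2n_j))$. Since $\cos x\ge e^{-x^2}$ on $[0,\pi/6]$ and $\sum_j1/n_j\le32$,
$$\prod_j\kappa_j\ge e^{-8\pi^2}.\tag{11}$$

**Step 2: the strategy.** Put $\varepsilon=d^{1/4}$. Step $k_j$ determines a base point $p_j$ and a unit axis $u_j$.

- For $j=1$, use the functions $\langle p,z\rangle-\|p\|^2/2$, where $p$ ranges over a finite 1-net of the ball of radius $d$ in $e_1^\perp$. Let $p_1$ be the visited label, and let $u_1=e_1$. With probability tending to one, $\|p_1\|\le d-2$. The cell then contains the line $p_1+\mathbb Re_1$ and lies within distance 1 of it.
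- For $j\ge2$, use the functions $\langle u,z-p_{j-1}\rangle$, where $u$ ranges over a finite $(1/d)$-net of the unit sphere. Let $u_j$ be the visited label, and let $p_j=p_{j-1}+A_{j-1}u_j$. The cell is a cone with apex $p_{j-1}$. It contains the ray in direction $u_j$, and all its unit directions are within $1/d$ of $u_j$.

In round $j$, use axial and radial coordinates
$$x(z)=\langle z-p_j,u_j\rangle,\qquad\varrho(z)=\|z-p_j-x(z)u_j\|.$$
For $0\le\theta<\pi/2$, define the closed convex set
$$K_\theta=\{z:(\varrho(z)-w_j-\varepsilon)\cos\theta\le(x(z)+\varepsilon)\sin\theta\}.$$
At step $k_j+i$, for $1\le i\le n_j$, take $\theta=(i-1)\pi/(2n_j)$. Choose a polyhedron $\widetilde K\supseteq K_\theta$ with $\|\Pi_{\widetilde K}-\Pi_{K_\theta}\|\le1$ on $B(p_j,d)$. It exists because $K_\theta$ is a decreasing intersection of polyhedra, whose projections converge locally uniformly.

The diagram at this step consists of zero and the affine constraints of $\widetilde K$, written with distinct unit normals. So $\widetilde K$ is one of its cells. All remaining steps use the trivial diagram.

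**Step 3: the walk.** For $k_j\le k\le k_{j+1}$, the increment $S_k-S_{k_j}$ has bounded i.i.d. centered coordinates and is independent of $u_j$. Therefore
$$\|S_k-S_{k_j}\|=\sqrt{T([k_j,k))}+O_P(1),\qquad\langle S_k-S_{k_j},u_j\rangle=O_P(1).$$
Let $u_{J+1}$ be the direction of $S_N-p_J$, and put $p_{J+1}=p_J+A_Ju_{J+1}$.

We have $S_{k_1}=p_1+O_P(1)$. If $S_{k_j}=p_j+O_P(1)$, then $S_{k_{j+1}}-p_j$ has length $A_j+O_P(1)$ and axial component $O_P(1)$. Its direction is within $1/d$ of $u_{j+1}$. By induction,
$$S_{k_{j+1}}=p_{j+1}+O_P(1),\qquad\langle u_{j+1},u_j\rangle=O_P(d^{-1/2}).\tag{12}$$
For $k\in O_j$ we also get $x(S_k)=O_P(1)$ and $\varrho(S_k)\le w_j+O_P(1)$. Since $\varepsilon\to\infty$, every designated cell $\widetilde K$ is the visited one with probability tending to one.

**Step 4: the projections.** Define $r_{J+1}=0$ and $r_j=\kappa_j(r_{j+1}+A_j-w_j)$. We show by backward induction that
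$$y_{k_j}=p_j+r_ju_j+O_P(\varepsilon).\tag{13}$$
The case $j=J+1$ follows from (12). Assume (13) for $j+1$. Then
$$y_{k_{j+1}}=p_j+(A_j+r_{j+1})u_{j+1}+O_P(\varepsilon).$$
In the $(x,\varrho)$ half-plane, call $(-\varepsilon,w_j+\varepsilon)$ the pivot. By (12), $y_{k_{j+1}}$ is within $O_P(\varepsilon)$ of a point at angle $\pi/2$ and distance $r_{j+1}+A_j-w_j$ from the pivot. Projections are 1-Lipschitz, so it suffices to follow this point through the sets $K_\theta$.

In the half-plane, $K_\theta$ is bounded by the line through the pivot at angle $\theta$, with outer normal $(-\sin\theta,\cos\theta)$. A point at angle $\theta+\pi/(2n_j)$ projects onto this line, and its distance from the pivot is multiplied by $\cos(\pi/(2n_j))$. After all $n_j$ projections we reach a point $y$ with coordinates $(r_j-\varepsilon,w_j+\varepsilon)$.

It remains to project $y$ onto $C_{k_j}$. Let $y'$ be this projection, and let $y''$ be the projection onto the central line or ray of the cell. Then $\|y''-(p_j+r_ju_j)\|\le\varepsilon$.

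With probability tending to one, $y'$ is within distance 1 of that line or ray. For $j\ge2$ this holds because $y'$ is at distance $O_P(\sqrt d)$ from the apex. So $\|y-y''\|\le\|y-y'\|+1$. Since $y''\in C_{k_j}$,
$$\|y'-y''\|^2\le\|y-y''\|^2-\|y-y'\|^2\le2\|y-y''\|=O_P(\varepsilon^2).$$
This proves (13).

Finally, $y_0=y_{k_1}$ and $p_1\perp e_1$, so $\langle y_0-S_0,e_1\rangle=r_1+O_P(\varepsilon)$. By (10) and (11), $r_1\ge e^{-8\pi^2}\Gamma/8$, while $\varepsilon=o(\Gamma)$. ∎

### C.2 Realizing a Strategy by Denoising Steps

Fix a step $k$ and put $\vartheta=h_k/s_k$. The *softmax step* of a diagram $l_i(z)=\langle a_i,z\rangle-\alpha_i$ is
$$G=\mathrm{id}+\nabla\Big(\vartheta\log\sum_ie^{l_i/\vartheta}\Big).$$
By (2), it is the $k$th exact DDIM step of the law with atoms $x_i=a_i/h_k$ and masses proportional to $\exp(s_k^2\|x_i\|^2/2-\alpha_i/\vartheta)$. For now, each step may use its own law.

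**Lemma C.2.** *Let $G_M$ be the softmax step of $(Ml_j)_j$, and suppose the cell $C$ of $l_i$ has nonempty interior. As $M\to\infty$:*

1. *$G_M(z)-Ma_i\to z$, uniformly on compact subsets of the interior of $C$.*
2. *$G_M^{-1}(Ma_i+y)\to\Pi_C(y)$, uniformly on bounded sets.*

*Proof.* In the interior of $C$, the weights of the other functions decay exponentially in $M$. This gives the first claim.

The point $x_M=G_M^{-1}(Ma_i+y)$ minimizes $\frac12\|x-y\|^2+\psi_M(x)$, where
$$\psi_M=\vartheta\log\sum_je^{M(l_j-l_i)/\vartheta}\ge M\max_j(l_j-l_i)\ge0.$$
On the interior of $C$, which is dense in $C$, we have $\psi_M\to0$. So the upper limit of the minimum is at most $\frac12\operatorname{dist}(y,C)^2$.

It follows that $x_M$ is bounded, and that each limit point lies in $C$ at distance at most $\operatorname{dist}(y,C)$ from $y$. Hence $x_M\to\Pi_C(y)$. Convergence is uniform on bounded sets because all the maps are 1-Lipschitz. ∎

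**Lemma C.3.** *For every strategy and every $\eta>0$, there are softmax steps $G_0,\dots,G_{N-1}$ whose seed error is within distance 1 of $y_0-S_0$ with probability at least $1-\eta$.*

*Proof.* Choose $R$ and $\gamma\in(0,1)$ so that the following event has probability at least $1-\eta$: for all $k$, $\|S_k\|\le R$, $\|y_k\|\le R$ and $B(S_k,\gamma)\subseteq C_k$. We work on this event.

We assign an offset $o_H$ to each history $H$ of labels, starting with $o_\emptyset=0$. Offsets of histories of equal length will be more than $2R+2$ apart.

Suppose this is done for length $k$, and let $(l_i^H)_i$ be the diagram used after $H$. Combine these finitely many diagrams into
$$l_{H,i}(z)=K\big(\langle o_H,z\rangle-\|o_H\|^2/2\big)+l_i^H(z-o_H).$$
On $B(o_H,R+1)$, the bracket is strictly largest for the history $H$. So for large $K$, the cell of $l_{H,i}$ agrees on this ball with the cell of $l_i^H$ translated by $o_H$. For large $K$ the slopes $a_{H,i}$ are also distinct.

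Let $G_k$ be the softmax step of $(Ml_{H,i})$, and put $o_{(H,i)}=o_H+Ma_{H,i}$. For large $M$, the new offsets are separated as required.

Let $(H,i)$ be the realized history. The projection of $o_H+y_{k+1}$ onto the combined cell is $o_H+y_k$. Indeed, the combined and translated cells agree near that point, and a local minimizer of a convex problem is global. By Lemma C.2, one deterministic large $M$ therefore ensures
$$\|G_k(o_H+S_k+e)-(o_{(H,i)}+S_k+e)\|\le\frac\gamma{2N}\quad\text{for all }\|e\|\le\frac\gamma2,$$
$$\|G_k^{-1}(o_{(H,i)}+y_{k+1})-(o_H+y_k)\|\le\frac\gamma{2N}.$$
By the first inequality and induction, $Z_k$ is within $k\gamma/(2N)$ of the realized offset plus $S_k$. Now pull $Z_N$ back, using the second inequality and the 1-Lipschitz inverses. The result is within $\gamma$ of $y_0$. ∎

### C.3 One Data Law for All Steps

**Lemma C.4 (Clock).** *Let $G_0,\dots,G_{N-1}$ be softmax steps on $\mathbb R^{d-1}$, and put $\bar G_k(z',z_d)=(G_k(z'),z_d)$. There are finitely supported laws $\mu_M$ on $\mathbb R^d$ and numbers $\gamma_k$, with $\gamma_0=0$, such that the exact steps of $\mu_M$ satisfy*
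$$\widetilde F_k(z):=F_k(M\gamma_ke_d+z)-M\gamma_{k+1}e_d\longrightarrow\bar G_k(z)$$
*in $C^1_{\rm loc}$ as $M\to\infty$. Consequently $\Delta$ and $E_N$ converge almost surely, and $\nabla\Phi$ locally uniformly, to their counterparts for $(\bar G_k)$.*

*Proof.* Define recursively
$$q_k=\frac{1+s_k\gamma_k}{1+s_k^2},\qquad\gamma_{k+1}=\gamma_k+h_kq_k.$$
Substitution gives
$$1-q_0=\frac{s_0^2}{1+s_0^2}>0,\qquad1-q_{k+1}=(1-q_k)\,\frac{s_{k+1}+s_ks_{k+1}^2}{s_k+s_ks_{k+1}^2}.$$
The last fraction exceeds one, so the $q_k$ are distinct. Let $\nu_k$ be the law whose $k$th step is $G_k$, and set
$$\mu_M\ \propto\ \sum_{j=0}^{N-1}e^{-M^2(q_j-1)^2/2}\;\nu_j\otimes\delta_{Mq_j}.$$
Evaluate (2) at $M\gamma_ke_d+z$, with $z$ in a bounded set. Up to terms independent of $j$, the log-mass of component $j$ is
$$M^2\Big(-\tfrac12(q_j-1)^2+s_k\gamma_kq_j-\tfrac12s_k^2q_j^2\Big)+O(M).$$
The bracket equals $-\frac12(1+s_k^2)(q_j-q_k)^2$ plus a term independent of $j$. So the components $j\ne k$ have posterior mass $e^{-\Omega(M^2)}$, while all atoms have norm $O(M)$. The posterior mean and covariance thus differ from those of component $k$ by $o(1)$. This proves convergence in $C^1_{\rm loc}$.

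The inverses converge too. If $y_M\to y$, then
$$\|\widetilde F_k^{-1}(y_M)-\bar G_k^{-1}(y)\|\le\|y_M-\widetilde F_k(\bar G_k^{-1}(y))\|\to0.$$
The shifts $M\gamma_ke_d$ cancel in $\Delta$, $E_N$ and $\nabla\Phi$. The last claim follows by composing finitely many maps. ∎

*Proof of Theorem 4.3.* For large $d$, Lemmas C.1 and C.3 give softmax steps whose seed error has norm at least $c_0\Gamma-1$ with probability at least $1-\eta/2$. Adding a coordinate on which the steps are the identity cannot decrease this norm. Apply Lemma C.4 with $M$ large, and take $c\le c_0/2$. ∎

## D Proof of Theorem 4.4

**Step 1: approximating smooth steps.** Let $\psi$ be smooth, with Hessian bounded above and below by positive multiples of $I$. Its convex conjugate $\psi^*$ has the same properties. Consider
$$G^M(z)=z+\frac{\int a\,e^{(\langle a,z\rangle-M^2\psi^*(a/M))/\vartheta}\,da}{\int e^{(\langle a,z\rangle-M^2\psi^*(a/M))/\vartheta}\,da}.$$
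Then $G^M(Mz)/M=z+\mathbb EU$, where $U$ has density proportional to $\exp(M^2(\langle u,z\rangle-\psi^*(u))/\vartheta)$. The Jacobian of this map is $I+(M^2/\vartheta)\operatorname{Cov}U$.

Substitute $U=\nabla\psi(z)+\sqrt\vartheta\,W/M$. Normalized to equal one at the origin, the density of $W$ converges to $\exp(-\frac12w^\top\nabla^2\psi(z)^{-1}w)$. Strong convexity of $\psi^*$ bounds it by a fixed Gaussian. Dominated convergence gives
$$G^M(Mz)/M\to z+\nabla\psi(z)\quad\text{in }C^1_{\rm loc}.\tag{14}$$
If $\psi$ is a quadratic form, then $U$ is Gaussian and $G^M=\mathrm{id}+\nabla\psi$ exactly.

For fixed $M$, replacing the integrals by finite Riemann sums gives softmax steps that converge to $G^M$ in $C^1_{\rm loc}$. Below we use one that is accurate to $1/M$, in value and Jacobian, on $B(0,M^2)$.

**Step 2: undoing the first half.** Let $n=\lfloor(N-1)/2\rfloor$. Apply Lemmas C.1 and C.3 to the first $n$ steps. By (6), for large $d$ we get softmax steps $G_0,\dots,G_{n-1}$ whose seed error $\Delta'$ satisfies
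$$\mathbb P(\|\Delta'\|\ge c_1\tau N^{3/4})\ge1-\eta/2,$$
with $c_1>0$ absolute. Write $G=G_{n-1}\circ\dots\circ G_0$.

Each step has finitely many atoms, so there is $K$ with $I\preceq\nabla G_k\preceq(K/2)I$ for all $k$. For $1\le i\le n$, put
$$\Psi_i(z)=K^iG_{n-i}^{-1}(z/K^{i-1}).$$
Its Jacobian is symmetric with spectrum in $[2,K]$. Hence $\Psi_i=\mathrm{id}+\nabla\psi_i$, with $\psi_i$ as in Step 1. Moreover $\Psi_n\circ\dots\circ\Psi_1=K^nG^{-1}$.

At step $n$, use the softmax approximation of the dilation $z\mapsto Mz$. At step $n+i$, use the one for $\psi_i$ at scale $M$. If a step remains, use the identity.

The errors injected from step $n$ onward vanish after division by $M$. By (14), as $M\to\infty$,
$$\frac{\Phi}{MK^n}\to\mathrm{id}\ \text{ in }C^1_{\rm loc},\qquad\frac{E_N}{MK^n}\to G^{-1}(Z_n)-z_0=\Delta'\ \text{ almost surely}.$$

**Step 3: a single law.** Fix $M$ large and put $L=2MK^n$. Apply Lemma C.4 with its own parameter large. The resulting exact sampler has $\|\nabla\Phi\|\le L$ on $B(0,R_0)$. With probability at least $1-\eta$, it has $\|E_N\|\ge(c_1/4)L\tau N^{3/4}$. ∎

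## E Proof of Proposition 4.5

Condition on $\mathcal F_0$ and fix a point $q$. Let $y_N=q$ and $y_k=F_k^{-1}(y_{k+1})$. Let $u_k$ be the direction of $F_k(Z_k)-y_{k+1}$, or $e_1$ if this vector vanishes. It is $\mathcal F_k$-measurable. Taking the inner product with $u_k$ and using (3),
$$\|Z_{k+1}-y_{k+1}\|\ge\|Z_k-y_k\|-\beta_k+\langle u_k,\xi_k\rangle.$$
Summing over $k$ gives
$$\|z_0-\Phi^{-1}(q)\|\le\|Z_N-q\|+D-\sum_k\langle u_k,\xi_k\rangle.\tag{15}$$
By Assumption 4.1, $-\sum_k\langle u_k,\xi_k\rangle$ exceeds $\sqrt{2Vx}$ with probability at most $e^{-x}$.

Take a $\sqrt{dV}$-net of $B(z_0,H)$ with at most $(1+2H/\sqrt{dV})^d$ points, and set
$$x=d\log(1+2H/\sqrt{dV})+\log(2/\delta).$$
With probability at least $1-\delta/2$, no net point $q$ has $-\sum_k\langle u_k,\xi_k\rangle>\sqrt{2Vx}$.

The $\xi_k$ are martingale differences with $\mathbb E\|\sum_k\xi_k\|^2\le T$. So, by Markov's inequality, $Z_N\in B(z_0,H)$ with probability at least $1-\delta/2$.

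On both events, choose a net point $q$ within $\sqrt{dV}$ of $Z_N$. Since $\Phi^{-1}$ is 1-Lipschitz, (15) gives $\|\Delta\|\le D+2\sqrt{dV}+\sqrt{2Vx}$. ∎
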